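# Behaviourally Correct Learning from Negative Counterexamples: No Finite Team Simulates Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that positive data and negative counterexamples cannot replace an informant when no anomalies are allowed, even if the learner need only be behaviourally correct. Their example hides information in a missing pair of numbers. We study how far this separation extends to learners that toss coins, with the probability of success measured on each fixed text. Replacing the $x$-th pair by a block of recursive size $k(x)\ge 2$, we obtain a class of recursive languages that is learnable from informants, but not from counterexamples by any finite team of deterministic learners. If $k(x)=O(\log x)$, no randomized learner achieves a fixed positive success probability on this class either. If $k(x)\ge g(x)\log x$ for a recursive, nondecreasing, unbounded $g$, a behaviourally correct learner succeeds with probability 1. Thus Pitt's equivalence between probabilistic and team learning fails in this model already at probability 1. We also find what replaces it: success probability $p\in(1/(n+1),1/n]$ is equivalent to a team of $n$ randomized learners, one of which succeeds with probability 1. For syntactic convergence, Pitt's equivalence holds unchanged.

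## 1 Introduction

How much negative information does a language learner need? Gold [Gol67] considered learners that receive none (learning from texts) and learners that receive all of it (learning from informants). Angluin [Ang88] let the learner question a teacher. Jain and Kinber [JK08] combined these ideas. Their learner reads a text, and whenever its conjecture generates something outside the target language, it is shown such an element. The criterion is called $\mathbf{NCEx}$ if the conjectures must converge to one correct grammar. It is called $\mathbf{NCBc}$ if almost all conjectures must be correct, which is behaviourally correct learning in the sense of [CS83, CL82].

Two theorems of [JK08] mark the limits of this model. By their Theorem 45, some class that is learnable from informants is not in $\mathbf{NCBc}$. By their Theorem 52, a behaviourally correct learner that is allowed one error per conjecture learns all recursively enumerable languages. The first result is curious, because a learner can test any number $z$ for membership by adding it to a conjecture. But each negative answer costs a wrong conjecture, and only finitely many are affordable. In the proof of Theorem 45 the learner must discover whether some pair $\{2x,2x+1\}$ is entirely absent, and the diagonalization removes whichever element it chooses to test.

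This suggests choosing the tests at random. In the classical models, randomness gives nothing beyond finitely many deterministic attempts: Pitt [Pit89] showed that a function learner with success probability above $1/(n+1)$ can be replaced by a team of $n$ deterministic learners. For behaviourally correct learning from texts or informants, a majority vote over the coin sequences removes the coins from any learner with success probability above $1/2$. Randomness is known to help when mind changes are bounded [WFK84], when the hypothesis space is nonstandard [FKW88], and under monotonicity constraints [Mey97]. We impose none of these restrictions. The related work on bounded numbers of queries and counterexamples [JK06, JK07] concerns deterministic learners, and we know of no earlier treatment of randomized learners in this model.

In this paper we show that, with negative counterexamples, a behaviourally correct learner that succeeds with probability 1 can do what no finite deterministic team can. The usual simulations break down because following all coin sequences means asking the questions of all of them, and paying for every negative answer.

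Sections 2 and 3 give the notation and the model. Section 4 shows that Pitt's theorem remains true for $\mathbf{NCEx}$.

Section 5 contains the main example. For each recursive $k\ge2$ we define a class $\mathcal C_k$, learnable from informants, in which the $x$-th pair is replaced by a block of size $k(x)$. For $\mathbf{NCBc}$ we prove the following.

- No finite deterministic team learns $\mathcal C_k$.
- If $k(x)=O(\log x)$, then $\mathcal C_k$ is not learnable with probability $p$ for any $p>0$.
- If $k(x)\ge g(x)\log x$ with $g$ recursive, nondecreasing and unbounded, then $\mathcal C_k$ is learnable with probability 1.

The two lower bounds strengthen Theorem 45 of [JK08]. They hold even if almost all conjectures need only be infinite subsets of the target. So the one extra element in Theorem 52 cannot be traded for coin tosses together with errors of omission.

Section 6 determines all inclusions among the probabilistic versions of $\mathbf{NCBc}$, and between them and deterministic teams. In particular, every success probability above $1/2$ can be raised to exactly 1, although the coins cannot in general be removed.

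## 2 Notation and Preliminaries

We follow [Rog67] and [JK08]. $N$ is the set of natural numbers, and $W_0,W_1,\dots$ is an acceptable numbering of the r.e. sets. $W_{j,s}\subseteq\{0,\dots,s-1\}$ is the part of $W_j$ enumerated within $s$ steps. Logarithms have base 2. For $X\subseteq N$, let $\mathrm{least}(X)$ be the least element of $X$, or the symbol $\#$ if $X$ is empty.

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numbers, $\mathrm{content}(T)$, is $L$. Its prefix of length $i$ is $T[i]$. The letters $\sigma,\sigma'$ denote finite sequences. A class is in $\mathbf{InfEx}$ if some machine, given the characteristic function of any member, converges to a grammar for it. For $\mathbf{InfBc}$, almost all conjectures must be grammars for it.

A *coin sequence* is an infinite binary sequence $R$, and $\mu$ is the uniform measure on coin sequences. For a binary string $w$, $[w]$ is the set of sequences extending $w$. A *clopen* set is a finite union of such sets. Its measure is a dyadic rational, and one can effectively find a clopen subset of any smaller dyadic measure.

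The following facts on learning total recursive functions are needed only for Corollary 16. A team succeeds on a function if at least one member does.

**Theorem 1** *Let $n\ge1$.*

*(a) [Pit89] A class of functions that is behaviourally correctly learnable with probability $p>1/(n+1)$ is so learnable by a team of $n$ deterministic machines.*

*(b) [Smi82] Some class of functions is behaviourally correctly learnable by a team of $n+1$ deterministic machines, but by no team of $n$.*

## 3 Randomized Learning with Negative Counterexamples

**Definition 2** A *randomized learner* is a total recursive function $\mathbf M$. Its *run* on a text $T$ for $L$ and a coin sequence $R$ consists of the conjectures $h_i(R)$ and answers $\gamma(i)$ given by
$$h_i(R)=\mathbf M(R[i],T[i],\gamma[i]),\qquad \gamma(i)=\mathrm{least}(W_{h_i(R)}-L).$$
An answer other than $\#$ is a *counterexample*. The run is $\mathbf{Ex}$*-successful* if the conjectures converge to a grammar for $L$. It is $\mathbf{Bc}$*-successful* if almost all of them are grammars for $L$. The learner is *deterministic* if it ignores $R$.

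**Definition 3** Let $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, $0<p\le1$ and $n\ge1$.

(a) $\mathcal L\in\mathbf{Pr}^p\mathbf{NCI}$ iff there is a randomized learner that, on each text for each $L\in\mathcal L$, is $\mathbf I$-successful with probability at least $p$.

(b) $\mathcal L\in\mathbf{Team}_n\mathbf{NCI}$ iff there are $n$ deterministic learners such that, on each text for each $L\in\mathcal L$, at least one is $\mathbf I$-successful.

Choosing a member uniformly at random shows that $\mathbf{Team}_n\mathbf{NCI}\subseteq\mathbf{Pr}^{1/n}\mathbf{NCI}$.

Nothing depends on the use of least counterexamples, by the argument of [JK08, Propositions 17 and 44]. Given an arbitrary counterexample $y$ to $j$, a learner finds the least one by conjecturing $W_j\cap\{0,\dots,z\}$ for $z\le y$. This adds only finitely many conjectures to a successful run. So our positive results hold against every teacher, and $\mathbf{Team}_1\mathbf{NCI}$ is the criterion $\mathbf{NCI}$ of [JK08].

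We describe learners informally. They may store the text and read it at their own pace, toss many coins, and compute for a long time. While waiting they repeat their last conjecture, initially $\emptyset$. A learner decides whether $z\in L$ by conjecturing $\{z\}$.

Several proofs use runs in which only the first few answers are supplied.

**Definition 4** Fix $\mathbf M$. A *$t$-table* is a map $\tau$ from the binary strings of length less than $t$ to $N\cup\{\#\}$. The *$\tau$-run* on $R$ and $T$ is the sequence of conjectures $h^\tau_i(R)$ obtained by answering step $i$ with $\tau(R[i])$ if $i<t$, and with $\#$ otherwise. For a finite sequence $\sigma$ in place of $T$, it is defined for $i\le|\sigma|$. The table is *correct* for a text $T$ for $L$ if
$$\tau(R[i])=\mathrm{least}(W_{h^\tau_i(R)}-L)\quad\text{for all } R \text{ and all } i<t.$$

Let $\mathrm{Err}_t(T)$ be the set of $R$ whose actual run receives a counterexample at some step $i\ge t$. These sets decrease with $t$. Let $\mathrm{Err}_\infty(T)$ be their intersection. No successful run has its coin sequence in $\mathrm{Err}_\infty(T)$.

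**Proposition 5** *Let $T$ be a text for $L$. For each $t$ there is exactly one correct $t$-table $\tau$, and a learner receiving $T$ can find it with finitely many conjectures. Moreover, $R\in\mathrm{Err}_t(T)$ iff $W_{h^\tau_i(R)}\not\subseteq L$ for some $i\ge t$. For all other $R$, the $\tau$-run is the actual run.*

PROOF. The entries are determined in order of length, and a learner obtains each by making the corresponding conjecture itself. The $\tau$-run agrees with the actual run up to and including the first conjecture at a step $i\ge t$ that is not a subset of $L$. If there is no such conjecture, the runs agree throughout. ∎

## 4 Ex-type Learning With Coin Tosses

For syntactic convergence, Pitt's method of guessing the probability of divergence goes through. The reason is that a mind change can be detected without consulting the teacher.

**Theorem 6** *If $1/(n+1)<p\le1/n$, then $\mathbf{Pr}^p\mathbf{NCEx}=\mathbf{Team}_n\mathbf{NCEx}$.*

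PROOF. Let $\mathbf M$ learn $\mathcal L$ with probability $p$, and let $T$ be a text for $L\in\mathcal L$. Put
$$C_t=\{R\mid h_i(R)\ne h_t(R)\text{ for some }i>t\}.$$
As long as a conjecture is unchanged, so is its answer. Hence, from $T$ and the correct $(t+1)$-table, one can enumerate sets $[w]$ with union $C_t$.

The team has one member for each $\theta\in\{1/(n+1),\dots,n/(n+1)\}$. In phase $t$ this member finds the correct $(t+1)$-table. It then conjectures the union of those finitely many sets $W_{h_t(R)}$ that are subsets of $L$. It keeps this conjecture until it sees that $\mu(C_t)>\theta$, and then starts phase $t+1$.

The numbers $\mu(C_t)$ decrease to the probability $\nu$ of divergence, and $\nu\le1-p<n/(n+1)$. Consider the member with $\theta-1/(n+1)\le\nu<\theta$. It has a last phase $t$, and $\mu(C_t)\le\theta$. The successful $R$ in $C_t$ have measure at most $\theta-\nu\le1/(n+1)<p$. So some successful $R$ lies outside $C_t$. For this $R$ we have $W_{h_t(R)}=L$, and hence the member's last conjecture is correct. ∎

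## 5 Bc-type Learning With Coin Tosses

Let $k$ be recursive, with $k(x)\ge2$ for all $x$. Divide the even numbers into consecutive *blocks* $B_2,B_3,\dots$ with $|B_x|=k(x)$. For a set $H$ of indices, put $B_H=\bigcup_{x\in H}B_x$.

Fix an effective bijection $(G,e)\mapsto \mathrm{mk}(G,e)$ onto the odd numbers, where $G$ ranges over finite sets of block indices and $e\in N$. We call $\mathrm{mk}(G,e)$ a *marker of type $G$*.

**Definition 7** $\mathcal C_k$ consists of the recursive languages $L$ with the following properties.

(i) Each block either is disjoint from $L$, in which case it is a *gap*, or has at most one element outside $L$.

(ii) The set $G$ of indices of gaps, called the *gap set*, is finite.

(iii) $L$ contains exactly one marker $\mathrm{mk}(G,e)$ of type $G$, and $W_e=L$.

This modifies the class in [JK08, Theorem 45]. Besides enlarging the pairs, we let a language describe itself anew after any finite number of gaps.

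**Proposition 8** $\mathcal C_k\in\mathbf{InfEx}$.

PROOF. Let $G$ be the set of indices of the gaps seen so far. Output $e$ for the least marker $\mathrm{mk}(G,e)$ seen to be in the language, or 0 if there is none. ∎

We first show that blocks of slightly more than logarithmic size make the class learnable.

**Theorem 9** *Suppose $k(x)\ge g(x)\log x$ for all $x\ge2$, where $g$ is recursive, nondecreasing and unbounded. Then $\mathcal C_k\in\mathbf{Pr}^1\mathbf{NCBc}$.*

PROOF. Testing a random element of a block that is not a gap costs an error with probability at most $1/k(x)$. These probabilities need not be summable, so the learner tests only a few blocks. It selects them by random priorities, following the "perturbed leader" idea of Hannan [Han57] and Kalai and Vempala [KV05].

*Priorities.* Put $\ell(x)=\lfloor\log x\rfloor$. For each $x\ge2$ the learner draws an element $r_x$ uniformly from $B_x$, and a number $Z_x\in N$ with $\Pr(Z_x\ge m)=2^{-m}$. All draws are independent, and with probability 1 each uses finitely many coins.

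The *priority* of $x$ is $\rho_x=Z_x/\ell(x)$. The *leader* of a nonempty finite set $H$ is its element of greatest priority, with ties going to the least index. Let $\rho(H)=\max_{x\in H}\rho_x$ and $\rho(\emptyset)=0$.

There are $2^j$ indices with $\ell(x)=j$. So for real $y\ge2$ we have $\Pr(\rho(H)>y)\le\sum_{j\ge1}2^j2^{-jy}\le2^{2-y}$. Integrating gives
$$\mathrm E[\rho(H)]\le4.\tag{1}$$
For $x\in H$ we also have
$$\Pr(x\text{ leads }H)\le2\ell(x)\,\mathrm E[\rho(H)-\rho(H-\{x\})].\tag{2}$$
To see this, fix all $Z_y$ with $y\ne x$. There is an $m\in N$ such that $x$ leads $H$ iff $Z_x\ge m$. The event $Z_x\ge m+1$ has half the probability of this event, and on it $\rho(H)-\rho(H-\{x\})\ge1/\ell(x)$. Averaging proves (2).

*Pools.* Effectively divide the block indices into consecutive nonempty finite intervals $P_0,P_1,\dots$, called *pools*, such that $g(x)\ge2^i$ for $x\in P_i$ and $i\ge1$. Let $T$ be a text for $L\in\mathcal C_k$, and put
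$$H_{i,s}=\{x\in P_i\mid B_x\cap\mathrm{content}(T[s])=\emptyset\}.$$
Say that pool $i$ *fires* if, for some $s$, the set $H_{i,s}$ has a leader $x$ with $r_x\notin L$. A pool containing a gap index always fires, since for large $s$ the set $H_{i,s}$ consists of its gap indices.

Suppose that $i\ge1$ and that $P_i$ contains no gap index. List $P_i$ as $x_1,\dots,x_m$ in the order in which its elements leave $H_{i,s}$. This order does not depend on the coins. Put $S_j=\{x_j,\dots,x_m\}$ and $S_{m+1}=\emptyset$. If $x_j$ leads some $H_{i,s}$, then it leads the subset $S_j$. By independence, (1) and (2),
$$\Pr(\text{pool }i\text{ fires})\le\sum_{j=1}^m\frac{\Pr(x_j\text{ leads }S_j)}{k(x_j)}\le2^{1-i}\sum_{j=1}^m\mathrm E[\rho(S_j)-\rho(S_{j+1})]\le2^{3-i}.$$
By the Borel–Cantelli lemma, with probability 1 only finitely many pools fire.

*The learner.* It keeps a number $d$, initially 0, and the set $G$ of gap indices in $P_0\cup\dots\cup P_{d-1}$.

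Stage $s$

1. Let $V=W_e$ if $\mathrm{mk}(G,e)$ is the first marker of type $G$ in $T[s]$. Let $V=\emptyset$ if there is none.
2. Conjecture $V\cup\{r_x\mid x\text{ leads }H_{i,s}\text{ for some }i\text{ with }d\le i\le s\}$.
3. If this receives a counterexample, find all gap indices in $P_0\cup\dots\cup P_s$ by singleton conjectures. Set $d=s+1$ and update $G$.

End stage $s$

Suppose only finitely many pools fire. Once $d$ exceeds their indices, $G$ is the gap set of $L$ and every conjecture in step 2 is a subset of $L$. Hence step 3 acts only finitely often.

Let $d$ have its final value. No pool $i\ge d$ contains a gap index, since it would cause a counterexample at every large stage. So the final $G$ is the gap set, and eventually $V=L$. Almost all conjectures therefore contain $L$ and receive no counterexample, so they equal $L$. ∎

**Remark.** If $\sum_x1/k(x)<\infty$, use the same learner with singleton pools. For each $L\in\mathcal C_k$, almost surely only finitely many $r_x$ lie outside $L$, and then only finitely many pools fire on any text. As $\mathcal C_k$ is countable, almost every coin sequence succeeds on all texts for all its members at once. In this case the text may even be chosen with knowledge of the coins.

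We turn to the lower bounds. Call a run on a text for $L$ *weakly successful* if almost all its conjectures generate infinite subsets of $L$. Members of $\mathcal C_k$ are infinite, so on them $\mathbf{Bc}$-success implies weak success.

**Theorem 10** *Let $\mathbf M$ be a randomized learner and let $p>0$. Suppose that*

*(a) $k(x)\le c\log x$ for a constant $c$ and all $x\ge2$, or*

*(b) $\mathbf M$ uses only its first $m$ coins, for a constant $m$.*

*Then on some recursive text for some $L\in\mathcal C_k$, $\mathbf M$ is weakly successful with probability less than $p$.*

PROOF. Suppose not. We may take $p$ rational. We build languages on which $\mathrm{Err}_\infty$ has larger and larger measure. To build the next one, we repeatedly pretend that the target is a language of the previous kind with some additional gaps. On such a target, both the runs that err forever and the weakly successful runs must conjecture elements they have not seen. We keep some of these elements out of the language and fill the additional gaps one at a time. The use of the recursion theorem and of provisional answers follows [JK08, Theorem 45].

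Let $G$ be a finite set of block indices. A *$G$-condition* is a pair $(\sigma,F)$ such that $F$ is finite and disjoint from $\mathrm{content}(\sigma)$, $B_G\subseteq F$, and $|F\cap B_x|\le1$ for $x\notin G$. The set $F$ holds the elements promised to stay outside the language. We need three more notions.

- The condition is *fresh* if $\sigma$ contains no marker of type $G$.
- An *extension* of it is a $G$-condition $(\sigma',F')$ with $\sigma\subseteq\sigma'$ and $F\subseteq F'$, such that the type of every marker in $\mathrm{content}(\sigma')-\mathrm{content}(\sigma)$ properly contains $G$. This relation is decidable and transitive.
- A *completion* of a fresh condition is a recursive text $T\supseteq\sigma$ for some $L\in\mathcal C_k$ with gap set $G$, such that $L\cap F=\emptyset$ and the type of every marker in $L-\mathrm{content}(\sigma)$ contains $G$.

We prove the following statement for every $j$, which is absurd once $jp/2>1$.

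> $A(j)$: For every $G$, every fresh $G$-condition has a completion $T$ with $\mu(\mathrm{Err}_\infty(T))\ge jp/2$.

For a $t$-table $\tau$ with $t\le|\sigma|$ and a finite set $X$, consider the $\tau$-runs on $\sigma$ and put
$$\mathrm{Hit}_\tau(\sigma,X)=\{R\mid W_{h^\tau_i(R)}\cap X\ne\emptyset\text{ for some }i\text{ with }t\le i\le|\sigma|\}.$$
This set grows with $\sigma$ and is the union of the sets $\mathrm{Hit}_\tau(\sigma,\{z\})$ for $z\in X$. That its measure exceeds a given rational is an r.e. property.

Call $\tau$ *stable* at a $G$-condition $(\sigma,F)$ if
$$\tau(R[i])=\mathrm{least}(W_{h^\tau_i(R)}\cap F')$$
for all $R$, all $i<t$, and all $F'\supseteq F$ such that $(\sigma,F')$ is a $G$-condition. Stability passes to extensions.

**Claim 11** *Assume $A(j)$, and put $a=(j+1)p/2$. If $\tau$ is stable at a $G$-condition, then that condition has an extension $(\sigma',F')$ with $\mu(\mathrm{Hit}_\tau(\sigma',F'))>a$.*

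PROOF. Call $\mu(\mathrm{Hit}_\tau(\sigma,F))$ the *value* of $(\sigma,F)$. Suppose that all extensions of the given condition have value at most $a$.

A finite set $H$ of block indices is *untouched* by $(\sigma,F)$ if $B_H$ is disjoint from $\mathrm{content}(\sigma)\cup F$, and $\sigma$ has no marker of a type $G\cup H'$ with $\emptyset\ne H'\subseteq H$. Such an $H$ is disjoint from $G$. Every finite set of sufficiently large indices is untouched. We show:

> $(*)$ Let $(\sigma,F)$ be an extension of the given condition, and let $H\ne\emptyset$ be untouched by it. Then some further extension increases the value by more than $p/(4|B_H|)$ and leaves $H-\{x\}$ untouched for some $x\in H$.

The pair $(\sigma,F\cup B_H)$ is a fresh $(G\cup H)$-condition. Let $T'$ be a completion of it given by $A(j)$, and let $L'=\mathrm{content}(T')$.

First we check that $\tau$ is correct for $T'$. For any $z\notin L'$, the pair $(\sigma,F\cup\{z\})$ is a $G$-condition. Indeed, the blocks indexed by $H$ do not meet $F$, and each block indexed outside $G\cup H$ has at most one element outside $L'$. Now let $h=h_i^\tau(R)$ with $i<t$. If $W_h\subseteq L'$, stability with $F'=F$ gives $\tau(R[i])=\#$. Otherwise let $z=\min(W_h-L')$. Stability with $F'=F\cup\{z\}$ gives $\tau(R[i])=z$, as required.

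On $T'$, the weakly successful $R$ have measure at least $p$ and lie outside $\mathrm{Err}_\infty(T')$. The two sets together have measure at least $jp/2+p=a+p/2$. By Proposition 5, the $\tau$-run of each $R$ in their union makes, at some step $i\ge t$, a conjecture that is infinite or is not a subset of $L'$. Choose a prefix $\sigma'\supseteq\sigma$ of $T'$ such that this happens by step $|\sigma'|$ on a set of measure greater than $a+p/4$.

Only finitely many conjectures are involved. We pick a witness in each, in two rounds.

1. In each conjecture that is not a subset of $L'$, pick an element outside $L'$.
2. The remaining conjectures are infinite. In each in turn, pick an element that is outside $\mathrm{content}(\sigma')\cup B_H$ and outside all blocks containing an element of $F$ or an earlier witness.

Let $F'$ consist of $F$ and the witnesses outside $B_H$. Then $(\sigma',F')$ is a $G$-condition. It extends $(\sigma,F)$, because the types of its new markers contain $G\cup H$. Also $B_H$ is disjoint from $\mathrm{content}(\sigma')\cup F'$. We have
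$$\mu(\mathrm{Hit}_\tau(\sigma',F'\cup B_H))>a+p/4,\qquad \mu(\mathrm{Hit}_\tau(\sigma',F'))\le a.$$
Hence for some $x\in H$ and $z\in B_x$, adding $z$ to $F'$ increases the value by more than $p/(4|B_H|)$. The pair $(\sigma',F'\cup\{z\})$ is an extension. It leaves $H-\{x\}$ untouched, since the type of every new marker contains $x$. This proves $(*)$.

In case (b), all values are multiples of $2^{-m}$. We can apply $(*)$ indefinitely, each time with a new $H$, and each application increases the value. This is impossible.

In case (a), take $n\ge2$ so large that $H=\{n+1,\dots,2n\}$ is untouched. Its blocks have size at most $2c\log n$. Apply $(*)$ $n$ times, until $H$ is exhausted. The value grows by at least
$$\sum_{i=1}^n\frac{p}{8c\,i\log n}\ \ge\ \frac{p\ln n}{8c\log n}\ \ge\ \frac p{16c}.$$
This gain does not depend on $n$, and we can repeat the process with larger $n$. The value then exceeds 1, a contradiction. ∎

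**Claim 12** *$A(j)$ holds for all $j$.*

PROOF. We give the step from $j$ to $j+1$, with $a=(j+1)p/2$. The same construction with step 1 omitted proves $A(0)$.

For $t\le|\sigma|$, let $\mathrm{tab}(t,\sigma,F,u)$ be the $t$-table obtained by running $\mathbf M$ on $\sigma$ and answering each conjecture $h$ with $\mathrm{least}(W_{h,u}\cap F)$. It is computable from its arguments. Fix a recursive sequence $t_s\le s$ that takes every value infinitely often.

Let $(\sigma,F)$ be a fresh $G$-condition. For a parameter $e$ with $\mathrm{mk}(G,e)\notin F$, let $\sigma_0$ be $\sigma$ followed by $\mathrm{mk}(G,e)$, and let $F_0=F$. We define $G$-conditions $(\sigma_s,F_s)$ with $|\sigma_s|\ge s$.

Stage $s$

1. Let $\tau=\mathrm{tab}(t_s,\sigma_s,F_s,s)$. Search for an extension $(\sigma',F')$ of $(\sigma_s,F_s)$ that satisfies one of the following, and pass to it:
   - (i) $\mu(\mathrm{Hit}_\tau(\sigma',F'))>a$;
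   - (ii) $\mathrm{tab}(t_s,\sigma',F',u)\ne\tau$ for some $u\ge s$.
2. If $s$ is even and not in the current set $F'$, append $s$ to the current sequence. Otherwise append $\#$. If $s$ is odd and does not occur in the sequence, add it to $F'$. Call the result $(\sigma_{s+1},F_{s+1})$.

End stage $s$

Both alternatives in step 1 are r.e. If no extension satisfies (ii), then $\tau$ is stable at $(\sigma_s,F_s)$, and by Claim 11 some extension satisfies (i). So every stage ends.

Let $T=\bigcup_s\sigma_s$ and $L=\mathrm{content}(T)$. Membership of $s$ is settled by the end of stage $s$. So $L$ is recursive and its complement is $\bigcup_sF_s$. Each block indexed outside $G$ loses at most one element, and $k\ge2$, so the gap set is $G$. The only marker of type $G$ in $L$ is $\mathrm{mk}(G,e)$.

The construction is uniform in $e$; let it enumerate nothing if $\mathrm{mk}(G,e)\in F$. By the recursion theorem there are infinitely many $e$ for which it enumerates $W_e$. Choose one with $\mathrm{mk}(G,e)\notin F$. Then $L\in\mathcal C_k$, and $T$ is a completion of $(\sigma,F)$.

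Fix $t$, and let $\tau^*$ be the correct $t$-table for $T$. It involves finitely many conjectures $h$. For large $s$, each of their least counterexamples lies in $F_s$ and in the corresponding $W_{h,s}$. By induction on the length of the entries,
$$\mathrm{tab}(t,\sigma',F',u)=\tau^*\quad\text{whenever }\sigma_s\subseteq\sigma',\ F_s\subseteq F'\subseteq N-L\text{ and }u\ge s.$$
At a large stage with $t_s=t$ we therefore have $\tau=\tau^*$, and the extension chosen cannot satisfy (ii). It satisfies (i), so $\mu(\mathrm{Err}_t(T))>a$ by Proposition 5. This holds for every $t$, and hence $\mu(\mathrm{Err}_\infty(T))\ge a$. ∎

Claim 12 gives the contradiction that proves Theorem 10. ∎

**Corollary 13**

*(a) For every recursive $k\ge2$ and every $n$, $\mathcal C_k\in\mathbf{InfEx}-\mathbf{Team}_n\mathbf{NCBc}$.*

*(b) If $k(x)=O(\log x)$, then $\mathcal C_k\notin\mathbf{Pr}^p\mathbf{NCBc}$ for every $p>0$.*

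*(c) $\mathbf{Pr}^1\mathbf{NCBc}\not\subseteq\bigcup_n\mathbf{Team}_n\mathbf{NCBc}$.*

*The lower bounds in (a) and (b) also hold for weak success.*

PROOF. A team of size $n$ yields a learner that uses its first $n$ coins to select a member and succeeds with probability at least $2^{-n}$. So (a) follows from Proposition 8 and Theorem 10(b). Part (b) follows from Theorem 10(a). Part (c) follows from (a) and Theorem 9, for example with $k(x)=x^2$. ∎

## 6 The Probability Hierarchy for Bc-type Learning

We now show that Pitt's theorem can be restored by letting the team members toss coins. In Theorem 6 a team member watched the measure of the coin sequences with a further mind change. Here it must watch the measure of those with a further counterexample, which it cannot enumerate from the text.

The next lemma provides a substitute. It gives a test that raises an alarm with probability 1 when this measure is large, and rarely when it is small. The way probability is reassigned in its proof resembles the rounding of fractional paging strategies [BBK99].

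**Lemma 14** *Let $\delta$ be a power of $1/2$. There is a randomized procedure with the following property. It reads a text $T$ for a language $L$ and a finite or infinite enumeration of pairs $(w_i,z_i)$ of binary strings and numbers, both independent of its coins. It enumerates a set $Q$ such that*
$$\Pr(Q\not\subseteq L)=\min(1,\mu(Y)/\delta),\qquad\text{where } Y=\bigcup\{[w_i]\mid z_i\notin L\}.$$

PROOF. Once pair $i$ has appeared, give it at time $s$ the weight
$$v_{i,s}=\mu\Big([w_i]-\bigcup\{[w_j]\mid j<i,\ z_j\notin\mathrm{content}(T[s])\}\Big).$$
Before that, its weight is 0. Each weight is nondecreasing and eventually constant. The final weights of the pairs with $z_i\notin L$ sum to $\mu(Y)$.

Whenever the weight of pair $i$ increases by $v$, put the *request* $(z_i,v/\delta)$ at the end of a queue. The amounts requested for numbers outside $L$ total $\mu(Y)/\delta$.

The procedure maintains finitely many disjoint clopen subsets of its own coin space, each labelled by a number. The rest of the space is *free*. At time $s$, after updating the queue, it does the following.

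1. Free every set whose label occurs in $T[s]$.
2. Let $(z,q)$ be the first request in the queue, if there is one. If $z$ occurs in $T[s]$, remove the request. Otherwise:
   - label with $z$ a free clopen set $X$ whose measure is the smaller of $q$ and the free measure;
   - decrease $q$ by $\mu(X)$, and remove the request if $q$ becomes 0;
   - enumerate $z$ into $Q$ if the procedure's own coin sequence lies in $X$.

The labelling does not depend on the coins. Sets with labels outside $L$ are never freed, so they are pairwise disjoint. Their total measure $\lambda$ equals $\Pr(Q\not\subseteq L)$, and $\lambda\le\min(1,\mu(Y)/\delta)$.

If every request is eventually removed, then those for numbers outside $L$ are served in full, and $\lambda=\mu(Y)/\delta$.

Otherwise some request, say for $z$, stays first forever. Then $z\notin L$, and no other label is assigned from then on. The finitely many sets with labels in $L$ are eventually freed. Since the request is never served in full, $z$ takes all the free space. Thus $\lambda=1$. ∎

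**Theorem 15** *Let $1/(n+1)<p\le1/n$. Then $\mathcal L\in\mathbf{Pr}^p\mathbf{NCBc}$ iff there are $n$ randomized learners such that, on each text for each $L\in\mathcal L$, at least one is $\mathbf{Bc}$-successful with probability 1.*

PROOF. Given the $n$ learners, choose one uniformly at random.

For the converse, let $\mathbf M$ learn $\mathcal L$ with probability $p$. Fix a power $\delta$ of $1/2$ with $2\delta<p-1/(n+1)$. Let $T$ be a text for $L\in\mathcal L$. Below, $R$ ranges over the coin sequences of the simulated learner $\mathbf M$.

Write $\mathrm{Err}_t$ for $\mathrm{Err}_t(T)$, and $h^t_s(R)$ for $h^\tau_s(R)$ with $\tau$ the correct $t$-table. Put
$$\mathrm{Err}_{t,u}=\{R\mid W_{h^t_s(R),u}\not\subseteq L\text{ for some }s\text{ with }t\le s<u\}.$$
These sets are clopen and increase with $u$. By Proposition 5 their union is $\mathrm{Err}_t$. Also $\mathrm{Err}_{u,u}=\emptyset$. A learner can compute $\mathrm{Err}_{t,u}$ for all $t\le u$ with finitely many conjectures, by finding the correct tables and deciding membership in $L$ below $u$.

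There is one learner for each $\theta\in\{1/(n+1),\dots,n/(n+1)\}$. It splits its coins into independent infinite sequences, one for each phase, and starts in phase 0.

Phase $u$

1. Find the least $t\le u$ with $\mu(\mathrm{Err}_{t,u})\le\theta$. Put $D=\mathrm{Err}_{t,u}$.
2. Run the procedure of Lemma 14 with the coins of this phase. Give it $T$ from the beginning. Also give it an enumeration of all pairs $(w,z)$ such that $[w]\cap D=\emptyset$ and, for some $s$ with $t\le s\le|w|$, $z\in W_{h^t_s(R)}$ for the $R\in[w]$. Let $Q_s$ be the part of $Q$ enumerated by time $s$.
3. For $s=t,t+1,\dots$, conjecture $V_s\cup Q_s$, where
$$V_s=\{z\mid \mu(\{R\notin D\mid z\in W_{h^t_s(R)}\})>\delta\}.$$
On receiving a counterexample, go to phase $u+1$.

End phase $u$

Step 2 needs no help from the teacher, and a grammar for $V_s$ can be found effectively.

Let $\nu=\mu(\mathrm{Err}_\infty(T))$, so that $\nu\le1-p<n/(n+1)$. We show that the learner with $\theta-1/(n+1)\le\nu<\theta$ succeeds with probability 1.

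Let $t_u$ and $D_u$ be the values in step 1 of phase $u$. They do not depend on the learner's coins. The set $Y$ of Lemma 14 in that phase is $Y_u=\mathrm{Err}_{t_u}-D_u$. The sequence $t_u$ is nondecreasing. It is bounded because $\mu(\mathrm{Err}_t)\to\nu<\theta$. So it is eventually constant, and hence $\mu(Y_u)\to0$.

Let $E_u$ be the event that phase $u$ would end if it were started. There are two cases.

*Case 1:* $\mu(Y_u)\ge\delta$. Then $\Pr(E_u)=1$ by Lemma 14.

*Case 2:* $\mu(Y_u)<\delta$. For $z\notin L$, every $R$ counted in the definition of $V_s$ lies in $Y_u$. So $V_s\subseteq L$ for all $s$, and $\Pr(E_u)=\mu(Y_u)/\delta$ by Lemma 14.

Thus $\Pr(E_u)\to0$, and the probability that all phases end is 0. With probability 1 there is a last phase $u$, and it falls under Case 2.

For this phase put $t=t_u$. Then $\mu(\mathrm{Err}_t)<\theta+\delta$. The $R\in\mathrm{Err}_t$ on which $\mathbf M$ succeeds have measure less than $\theta+\delta-\nu\le1/(n+1)+\delta$. So the successful $R$ outside $\mathrm{Err}_t$ have measure greater than $p-1/(n+1)-\delta>\delta$.

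These $R$ lie outside $D_u$, and for them $h^t_s(R)$ is the actual conjecture of $\mathbf M$. By continuity of measure, for all large $s$ a set of them of measure greater than $\delta$ has $W_{h^t_s(R)}=L$. Hence $L\subseteq V_s$ for all large $s$. Since step 3 of the last phase receives no counterexample, almost all its conjectures equal $L$. ∎

The inclusions between the criteria now follow.

**Corollary 16** *Let $0<p,q\le1$ and $n\ge1$.*

*(a) $\mathbf{Pr}^p\mathbf{NCBc}\subseteq\mathbf{Pr}^q\mathbf{NCBc}$ iff $\lfloor1/p\rfloor\le\lfloor1/q\rfloor$.*

*(b) $\mathbf{Team}_n\mathbf{NCBc}\subseteq\mathbf{Pr}^p\mathbf{NCBc}$ iff $p\le1/n$.*

*(c) $\mathbf{Pr}^p\mathbf{NCBc}\not\subseteq\mathbf{Team}_n\mathbf{NCBc}$.*

*(d) If $p>1/2$, then $\mathbf{NCBc}\subsetneq\mathbf{Pr}^1\mathbf{NCBc}=\mathbf{Pr}^p\mathbf{NCBc}\subsetneq\mathbf{InfBc}$.*

PROOF. We use the simulation of [JK08, Proposition 44(b)]. Given an informant for $L$, let $T(x)=x$ for $x\in L$, and $T(x)=\#$ otherwise. At time $s$, run $\mathbf M$ on $R[s]$ and $T[s]$, answering each conjecture $h$ with $\mathrm{least}(W_{h,s}-L)$, and output its last conjecture. A successful run has finitely many counterexamples, so it is reproduced exactly for all large $s$. This gives a randomized learner from informants with at least the same success probability.

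Now take a class of functions as in Theorem 1(b). The class of their graphs is in $\mathbf{Team}_{n+1}\mathbf{NCBc}$, since a text for a graph supplies the values of the function. It is not in $\mathbf{Pr}^{1/n}\mathbf{NCBc}$. Otherwise the simulation would learn the functions with probability $1/n$, and by Theorem 1(a) a team of $n$ would learn them. Theorem 15 shows that $\mathbf{Pr}^p\mathbf{NCBc}$ depends only on $\lfloor1/p\rfloor$. Parts (a) and (b) follow.

Part (c) and the first strict inclusion in (d) follow from Corollary 13(c). The equality in (d) is a case of (a). For the inclusion in $\mathbf{InfBc}$, conjecture at time $s$ the set of those $z$ that belong to the simulation's $s$-th conjecture with probability greater than $1/2$. For large $s$ this set is $L$. The inclusion is strict by Proposition 8 and Corollary 13(b). ∎

## 7 Conclusions

The separation of informants from negative counterexamples holds against all finite teams and all fixed positive success probabilities. For the classes $\mathcal C_k$ it survives coin tossing with blocks of size $O(\log x)$. It fails once the size exceeds $\log x$ by any recursive, nondecreasing, unbounded factor.

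Behaviourally correct learning with probability 1 therefore lies strictly between $\mathbf{NCBc}$ and $\mathbf{InfBc}$. Theorem 15 shows that it takes the place of deterministic learning in Pitt's hierarchy. The proof also shows what the coins are needed for: the sets $V_s$ are computed deterministically, and randomness only selects the finitely many extra elements tested with each conjecture.

Two questions remain.

*Open Question:* For exactly which recursive $k$ is $\mathcal C_k\in\mathbf{Pr}^1\mathbf{NCBc}$? Theorems 9 and 10 do not cover the irregular functions that satisfy neither growth condition.

*Open Question:* Does Theorem 15 hold if a coin sequence counts as successful for $L$ only when it succeeds on all texts for $L$? By the remark after Theorem 9, the separation from deterministic teams holds under this definition too.
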